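# On the symmetric irreducible tridiagonal quasi-Toeplitz matrices that generate a Wiener algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a semi-infinite, complex symmetric, irreducible tridiagonal matrix whose diagonal entries tend to $0$ and whose off-diagonal entries tend to $1$, at no prescribed rate. Let $P_n$ be the polynomial in $A$ with symbol $z^n+z^{-n}$. We determine exactly when $\sum a_nP_n$ converges in the infinity norm for every summable sequence $(a_n)$. This happens if and only if $A$ is similar, through a matrix bounded with its inverse on $\ell^1$ and $\ell^\infty$, to one of four Chebyshev matrices, possibly with the eigenvalues $2$ and $-2$ adjoined. In this case $P_n$ is asymptotically Toeplitz-plus-Hankel, entrywise and uniformly in $n$. For real $A$ the criterion is expressed through the pivots of $2I\mp A$. The algebras introduced by Bini and Meini are the case where only the first diagonal entry is perturbed.

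## 1 Introduction

The subject of this paper is the algebra generated by a semi-infinite matrix

$$
A=\begin{bmatrix}b_1&c_1\\ c_1&b_2&c_2\\ &\ddots&\ddots&\ddots\end{bmatrix},\qquad b_i,c_i\in\mathbb C,\quad c_i\ne0,\quad b_i\to0,\quad c_i\to1 .
$$

We denote this class by $\mathcal J$. It consists of the symmetric irreducible tridiagonal quasi-Toeplitz (QT) matrices with symbol $\lambda=z+z^{-1}$. Since $z^n+z^{-n}$ is a polynomial in $\lambda$, it can be evaluated at $A$, and we call the result $P_n$. We say that $A$ is *admissible* if $\sup_n\|P_n\|_\infty<\infty$. This is precisely the condition under which $a_0I+\sum_{n\ge1}a_nP_n$ converges for every symmetric symbol in the Wiener class.

Bini and Meini [3] studied the matrices $A_\alpha=T(z+z^{-1})+\alpha e_1e_1^T$. They proved that $P_n$ is the sum of $T_n=T(z^n+z^{-n})$ and an explicit Hankel matrix, and derived from this a sufficient condition for admissibility. The resulting Banach algebras gave them a faster arithmetic for QT matrices. Here we find all the admissible matrices in $\mathcal J$.

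More precisely, set $L_A(f)=e_1^Tf(A)e_1$ for polynomials $f$, and let $dm$ be the normalized Lebesgue measure on the unit circle $\mathbb T$. We prove that $A\in\mathcal J$ is admissible if and only if

$$
L_A(f)=\int_{\mathbb T}f(\lambda)\,(2-\lambda)^{k_+}(2+\lambda)^{k_-}v(z)\,dm+\rho_+f(2)+\rho_-f(-2), \tag{1}
$$

where $v$ is a symmetric function in the Wiener class with no zeros on $\mathbb T$, $k_\pm\ge0$ are integers, $\rho_\pm\in\mathbb C$, and

$$
\text{for each sign, either } k_\pm \text{ is odd or } k_\pm=\rho_\pm=0. \tag{2}
$$

For every admissible $A$, the Toeplitz-plus-Hankel structure found in [3] persists asymptotically, with a Hankel part determined by $k_\pm$ and $v$.

For real $A\in\mathcal J$ the criterion can be read from the entries. The matrix is admissible if and only if the pivots $d_n^\pm$ of Gaussian elimination applied to $2I\mp A$ are positive and

$$
\sum_{n\ge1}\Big|d_n^\pm-1-\frac{\kappa_\pm}{n}\Big|<\infty \tag{3}
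$$

for some $\kappa_\pm\in\{\dots,-6,-4,-2,0,1,3,5,\dots\}$.

On the algebraic side, the closest work besides [3] is that of Basor and Ehrhardt [2, Section 5], who consider generators $T(z+z^{-1})+e_1x^T$. On the analytic side, Wiener algebra and $\ell^p$ estimates for discrete Schrödinger operators are obtained in [7, 9] under moment conditions on a real potential. Ryckman [13] uses Baxter's theorem to relate weighted summability of real entries to the spectral measure. Denisov and Young [8] construct wave operators on $\ell^2$ under the Szegő condition and a further decay condition. Transplantation for Jacobi polynomials is treated in [1]. In these works the decay of the entries, or a property of the measure, is a hypothesis. The main difficulty here is to derive such properties from boundedness alone, without self-adjointness.

Section 2 collects notation and classical results. Section 3 shows that (1) and (2) imply admissibility. Section 4 proves the converse and states the main theorem. Section 5 examines special cases, including $A_\alpha$. Section 6 gives the consequence for the representation of QT matrices, and Section 7 contains final remarks.

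## 2 Preliminaries

Let $\mathcal W$ be the algebra of the functions $a(z)=\sum_{i\in\mathbb Z}a_iz^i$ with $\|a\|_W=\sum|a_i|<\infty$. Set $\tilde a(z)=a(1/z)$ and $T(a)=(a_{j-i})_{i,j\ge1}$. The subalgebra $\mathcal W_S$ is defined by $a=\tilde a$, and $\mathcal W_+$ by $a_i=0$ for $i<0$.

We use the Wiener–Hopf factorization [5]: a function in $\mathcal W$ without zeros on $\mathbb T$ equals $z^jg_1\tilde g_2$, where $j$ is its winding number and $g_1,g_2$ are invertible in $\mathcal W_+$. For $v\in\mathcal W_S$ this gives $v=v_+\tilde v_+$, with $v_+$ invertible in $\mathcal W_+$ and unique up to sign.

Let $\mathcal B$ be the Banach algebra of the matrices with $\|X\|=\max(\|X\|_1,\|X\|_\infty)<\infty$. Recall that $\|X\|_2\le\|X\|$. The closure $\mathcal K$ of the finitely supported matrices is an ideal of $\mathcal B$ formed by compact operators. We write $X\sim Y$ if $X$ and $Y$ are similar in $\mathcal B$.

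Fix $A\in\mathcal J$. A symmetric Laurent polynomial $a$ is a polynomial in $\lambda$, and $P_A(a)$ denotes its value at $A$. We set $P_n=P_A(z^n+z^{-n})$ for all $n\in\mathbb Z$, so that $P_0=2I$. Define polynomials $p_i$ in $\lambda$, of degree $i-1$, by $p_1=1$ and $Ap=\lambda p$, where $p=(p_i)_{i\ge1}$. Then $p_i(A)e_1=e_i$ and $L_A(p_ip_j)=\delta_{ij}$. The pivots of $2I\mp A$ are

$$
d_1^\pm=2\mp b_1,\qquad d_n^\pm=2\mp b_n-c_{n-1}^2/d_{n-1}^\pm . \tag{4}
$$

**Lemma 1.** *The series $P_A(a)=a_0I+\sum_{n\ge1}a_nP_n$ converges in the infinity norm for every $a\in\mathcal W_S$ if and only if $M=\sup_{n\ge0}\|P_n\|_\infty<\infty$. In this case $P_A$ is multiplicative, $P_A(a)-T(a)\in\mathcal K$, and*

$$
\|a\|_W\le\|P_A(a)\|_\infty\le\tfrac M2\|a\|_W .
$$

*Hence $\mathcal P_A=P_A(\mathcal W_S)$ is the Banach algebra generated by $I$ and $A$.*

*Proof.* If $M=\infty$, some summable sequence makes the terms $a_nP_n$ unbounded. If $M<\infty$, convergence and the upper bound are clear, and multiplicativity extends from polynomials by continuity. The matrix $P_n-T_n$ is symmetric and banded with entries tending to zero, so it lies in $\mathcal K$. The lower bound follows because the $i$th row of a matrix in $\mathcal K$ tends to zero in $\ell^1$. ∎

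In the rest of this section and in Section 3, a *measure* is a finite positive measure on $[-2,2]$ with infinite support. For its Jacobi matrix $J$ we keep the notation $b_n,c_n,d_n^\pm,p_n$. Now $c_n>0$, and the $p_n$ are normalized to be orthonormal with positive leading coefficients. We need the classical formulas

$$
\mu(\{2\})=\Big(\sum_np_n(2)^2\Big)^{-1},\qquad \int\frac{d\mu(\lambda)}{t-\lambda}=\sum_n\frac1{c_np_n(t)p_{n+1}(t)}\quad(t>2), \tag{5}
$$

the second of which is Markov's theorem [15]. We also need the relations of Geronimus and the theorem of Baxter [14, Theorems 13.1.7 and 5.2.1].

**Theorem 1.** *Let a measure $\mu$ be the image under $z\mapsto\lambda$ of a conjugation-invariant measure $\mu_{\mathbb T}$ on $\mathbb T$. Let $\gamma_n\in(-1,1)$, $n\ge0$, be the Verblunsky coefficients of $\mu_{\mathbb T}$, and set $\gamma_{-1}=-1$. Then*

$$
b_{n+1}=(1-\gamma_{2n-1})\gamma_{2n}-(1+\gamma_{2n-1})\gamma_{2n-2},\qquad c_{n+1}^2=(1-\gamma_{2n-1})(1-\gamma_{2n}^2)(1+\gamma_{2n+1}).
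$$

*Moreover, $\sum|\gamma_n|<\infty$ if and only if $d\mu_{\mathbb T}=v\,dm$ with $v\in\mathcal W_S$ and $v>0$.*

## 3 A family of admissible matrices

We begin with positive measures. Multiplying a measure by $2-\lambda$ or by $(2-\lambda)^2$ amounts to a shifted Cholesky or QR step on its Jacobi matrix [11]. We need quantitative forms of these two facts.

For positive sequences, write $u_n\simeq u'_n$ if $\log(u_n/u'_n)$ has bounded variation. If $u_n\simeq n^\beta$, then

$$
\sum_{j\le n}u_j\simeq n^{\beta+1}\quad(\beta>-1),\qquad \sum_{j\ge n}u_j\simeq n^{\beta+1}\quad(\beta<-1).
$$

To see this, write $u_j$ as a sequence of bounded variation, bounded away from zero, times $j^{\beta+1}-(j-1)^{\beta+1}$ or $j^{\beta+1}-(j+1)^{\beta+1}$, respectively. The first factor is a difference of bounded monotone sequences, and weighted means of monotone sequences are monotone.

A measure has *type* $(\kappa_+,\kappa_-)\in\mathbb Z^2$ if its pivots satisfy (3). Set $\xi_n=p_n(2)$ and $\eta_n=|p_n(-2)|$, so that $d_n^+=c_n\xi_{n+1}/\xi_n$ and $d_n^-=c_n\eta_{n+1}/\eta_n$. Adding the two recurrences (4) gives

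$$
c_{n-1}^2=\frac{4-d_n^+-d_n^-}{1/d_{n-1}^++1/d_{n-1}^-}.
$$

It follows that having type $(\kappa_+,\kappa_-)$ is equivalent to

$$
\sum|c_n-1|<\infty,\qquad \xi_n\simeq n^{\kappa_+},\qquad \eta_n\simeq n^{\kappa_-}. \tag{6}
$$

In this case $J\in\mathcal J$, by (4).

**Lemma 2.**

1. *If $\mu$ has type $(\kappa,\kappa')$, then $(2-\lambda)\mu$ has type $(\max(\kappa+1,-\kappa),\kappa')$.*
2. *If $\hat\mu$ has type $(\hat\kappa,\kappa')$ with $\hat\kappa\ge1$, then $\int(2-\lambda)^{-1}d\hat\mu<\infty$. A measure $\mu$ with $(2-\lambda)\mu=\hat\mu$ has type $(\hat\kappa-1,\kappa')$ if $\mu(\{2\})=0$, and type $(-\hat\kappa,\kappa')$ otherwise.*

*The same statements hold with the two endpoints exchanged.*

*Proof.* The integral in part 2 is finite by (5) and (6), since $\hat p_n(t)\ge\hat\xi_n$ for $t>2$.

Let $\hat\mu=(2-\lambda)\mu$. Write $2I-J=CC^T$, where $C$ is lower bidiagonal with diagonal $r_n=\sqrt{d_n^+}$ and subdiagonal $-s_n=-c_n/r_n$. Then $p=C\hat p$, $(2-\lambda)\hat p=C^Tp$ and $2I-\hat J=C^TC$. Therefore

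$$
\hat c_n=c_n\frac{r_{n+1}}{r_n},\qquad 4\hat\eta_n=r_n\eta_n+s_n\eta_{n+1},\qquad \eta_n=r_n\hat\eta_n+s_{n-1}\hat\eta_{n-1}. \tag{7}
$$

At $\lambda=2$ we get $r_n\xi_n=s_n\xi_{n+1}$ and $\xi_n=r_n\hat\xi_n-s_{n-1}\hat\xi_{n-1}$, with $s_0=0$. Hence $\chi_n=\sum_{j\le n}\xi_j^2$ satisfies

$$
\chi_n=r_n\xi_n\hat\xi_n,\qquad \frac1{\chi_n}-\frac1{\chi_{n+1}}=\frac{\xi_{n+1}^2}{\chi_n\chi_{n+1}}=\frac1{\hat c_n\hat\xi_n\hat\xi_{n+1}}. \tag{8}
$$

In part 1 we have $r_n\simeq s_n\simeq1$ and $\chi_n\simeq n^{\max(2\kappa+1,0)}$. Thus (7) and (8) give (6) for $\hat\mu$, with the stated exponents.

In part 2, (5) and (8) give

$$
\frac1{\chi_n}=\mu(\{2\})+\sum_{j\ge n}\frac1{\hat c_j\hat\xi_j\hat\xi_{j+1}}.
$$

If $\mu(\{2\})=0$, then $\chi_n\simeq n^{2\hat\kappa-1}$ and, by (8), $\xi_n\simeq n^{\hat\kappa-1}$. Otherwise $\chi_n\simeq1$ and $\xi_n\simeq n^{-\hat\kappa}$. In both cases $r_n=\chi_n/(\xi_n\hat\xi_n)\simeq1$, and (7) gives the other two conditions in (6). ∎

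The next lemma is a version of Baxter's theorem, in the spirit of [13].

**Lemma 3.** *A measure $\mu$ has a type if and only if $\int f\,d\mu$ has the form of the right-hand side of (1), with $v\in\mathcal W_S$ positive, $\rho_\pm\ge0$ and integers $k_\pm\ge0$. In this case $\kappa_\pm=k_\pm$ if $\rho_\pm=0$, and $\kappa_\pm=-k_\pm-1$ otherwise.*

*Proof.* Theorem 1 and induction in (4) give $d_{n+1}^\pm=(1-\gamma_{2n-1})(1\mp\gamma_{2n})$. So type $(0,0)$ is equivalent to $\sum|\gamma_n|<\infty$, that is, to $d\mu_{\mathbb T}=v\,dm$ with $v\in\mathcal W_S$ positive.

By Lemma 2, $\mu$ has a type if and only if $(4-\lambda^2)\mu$ has a type $(k_++1,k_-+1)$ with $k_\pm\ge0$. By repeated use of the same lemma, this means that

$$
(4-\lambda^2)\mu=(2-\lambda)^{k_++1}(2+\lambda)^{k_-+1}\mu_0
$$

with $\mu_0$ of type $(0,0)$. This is the stated form. The values of $\kappa_\pm$ follow from part 2 of Lemma 2. ∎

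**Lemma 4.** *Let $\mu$ have type $(\kappa,\kappa')$, and let $J,J'$ be the Jacobi matrices of $\mu$ and $(2-\lambda)^2\mu$. If $\kappa\ge1$, then $J\sim J'$. If $\kappa\le-2$, then $J\sim[2]\oplus J'$. The analogous statements hold at $-2$.*

*Proof.* Define the upper Hessenberg matrix $Q$ by

$$
Q_{n+1,n}=\sqrt{\chi_n/\chi_{n+1}},\qquad Q_{jn}=-\frac{\xi_j\xi_{n+1}}{\sqrt{\chi_n\chi_{n+1}}}\quad(j\le n).
$$

Its columns are orthonormal, and the solutions of $Q^Tu=0$ are the multiples of $\xi=(\xi_n)$. So the components of $Q^Tp$ are orthonormal polynomials of degrees $1,2,\dots$ vanishing at $2$. Hence $Q^Tp=(\lambda-2)p'$, where $p'$ is the vector of orthonormal polynomials of $(2-\lambda)^2\mu$. It follows that $JQ=QJ'$.

If $\kappa\ge1$, then $\xi\notin\ell^2$ and $Q$ is orthogonal. Moreover $Q_{jn}=O(j^\kappa n^{-\kappa-1})$ for $j\le n$, so $Q\in\mathcal B$.

If $\kappa\le-2$, then $\xi\in\ell^1$ and $Q_{jn}=O(j^\kappa n^\kappa)$ for $j\le n$. The orthogonal matrix $[\,\xi/\|\xi\|_2,\ Q\,]$ lies in $\mathcal B$ and gives the similarity. ∎

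Complex weights are handled by a triangular factorization. The proof uses the standard argument for decomposing algebras [6].

**Lemma 5.** *Let $v\in\mathcal W_S$ have no zeros on $\mathbb T$, and let $G\in T(v)+\mathcal K$ be invertible in $\mathcal B$. If $G=RR^T$ with $R$ lower triangular with nonzero diagonal, then $R,R^{-1}\in\mathcal B$.*

*Proof.* The lower triangular matrix $\Lambda=T(\tilde v_+)$ has a lower triangular inverse in $\mathcal B$. Approximating $v_+$ by polynomials shows that $\Lambda\Lambda^T-T(v)\in\mathcal K$. Replacing $R$ by $\Lambda^{-1}R$, we may assume $G\in I+\mathcal K$.

Partition $G$ and $R$ into $2\times2$ blocks with leading block of order $n$. As $n\to\infty$ we have $G_{11}\oplus I\to G$, so $\|G_{11}^{-1}\|$ stays bounded. Therefore, for large $n$,

$$
R_{22}R_{22}^T=G_{22}-G_{21}G_{11}^{-1}G_{12}=I-E,\qquad \|E\|<\tfrac12 .
$$

Let $\pi$ be the contraction of $\mathcal B$ that keeps the strictly upper triangular part. The equation $U=I+\pi(EU)$ has a solution with $\|U\|<2$, and $V=(I-E)U=I-(EU-\pi(EU))$ is lower triangular. Both $U$ and $V$ are at distance less than $1$ from $I$.

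The matrix $\Theta=R_{22}^TU=R_{22}^{-1}V$ is both upper and lower triangular. So it is diagonal, with $\Theta_{ii}^2=V_{ii}$. Hence $R_{22}=V\Theta^{-1}$ and its triangular inverse lie in $\mathcal B$. Finally, $R_{21}=G_{21}R_{11}^{-T}$ consists of finitely many summable columns. ∎

Let $A_*$ be obtained from $A_0$ by setting $c_1=\sqrt2$. We call $A_*,A_1,A_{-1},A_0$ the *Chebyshev matrices*. They are the Jacobi matrices of the measures (1) with $v=1$, $\rho_\pm=0$ and $k_\pm\in\{0,1\}$. Up to a scaling of the first coordinate, they are the restrictions of the doubly infinite Toeplitz matrix with symbol $z+z^{-1}$ to the sequences that are even or odd about an integer or a half-integer. In particular they are admissible.

**Theorem 2.** *If $A\in\mathcal J$ satisfies (1) and (2), then $A\sim\Sigma\oplus B$, where $B$ is a Chebyshev matrix and $\Sigma$ is empty, $[2]$, $[-2]$ or $\operatorname{diag}(2,-2)$. Every $A\in\mathcal J$ having such a similarity is admissible.*

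*Proof.* The last claim holds because $B$ is admissible and $|z^n+z^{-n}|=2$ at $\lambda=\pm2$.

Let $\nu$ be the measure obtained from (1) by replacing $v$, and each nonzero $\rho_\pm$, by $1$. Let $J$ and $p^\nu$ be its Jacobi matrix and its orthonormal polynomials. By (2) and Lemma 3, we have $\kappa_\pm\le-2$ at an endpoint carrying an atom. Lemma 4 removes that atom and raises the exponent $k_\pm$ by two. Read backwards, the same lemma then lowers each odd exponent to $1$. So $J\sim\Sigma\oplus B$, and $J$ is admissible.

It remains to prove that $A\sim J$. Write $p^\nu=Rp$, where $p$ refers to $A$ and $R$ is lower triangular. Then $JR=RA$ and

$$
RR^T=L_A\big(p^\nu(p^\nu)^T\big)=P_J(v)+\sum_{\rho_\pm\ne0}(\rho_\pm-v(\pm1))\,\Pi_\pm ,
$$

where $\Pi_\pm=p^\nu(\pm2)\,p^\nu(\pm2)^T$. These are the eigenprojections of $J$ at the atoms, and they lie in $\mathcal K$ by (6). So $RR^T\in T(v)+\mathcal K$, and its inverse is

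$$
P_J(1/v)+\sum_{\rho_\pm\ne0}\big(\rho_\pm^{-1}-v(\pm1)^{-1}\big)\Pi_\pm\in\mathcal B .
$$

Lemma 5 gives $A\sim J$. ∎

## 4 Consequences of boundedness

In Lemmas 6–10, $A\in\mathcal J$ is admissible and $M=\sup_{n\ge0}\|P_n\|_\infty\ge2$. Our first aim is to show that certain averages of the Laurent polynomials $z^xp_x$ converge as $x\to\infty$. Since no decay rate is available, convergence has to come from the bound $M$ itself.

For a Laurent polynomial $f$ and $t\in\mathbb Z$, define

$$
\tau(f)=e_1^TP_A(f+\tilde f)e_1,\qquad f[t]=P_A(z^tf+z^{-t}\tilde f)e_1,\qquad |f|_r=\sup_t\|f[t]\|_r\quad(r=1,2,\infty).
$$

Then $\tau(\tilde f)=\tau(f)$, $f[t]_y=\tau(z^tfp_y)$ and $\tau(z^np_xp_y)=(P_n)_{xy}$. The seminorms $|f|_r$ are unchanged if $f$ is replaced by $z^tf$ or by $\tilde f$. For finite sums we have

$$
\Big|\sum_yu_yp_y\Big|_r\le M\|u\|_r,\qquad \Big|\tau\Big(f\sum_{t,y}g_{t,y}z^tp_y\Big)\Big|\le|f|_\infty\sum_{t,y}|g_{t,y}|. \tag{9}
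$$

The symmetry of $A$ gives

$$
f[t]^Tg[s]=\tau(z^{t+s}fg)+\tau(z^{t-s}f\tilde g). \tag{10}
$$

Fix an integer $N\ge1$ and set

$$
w_x=z^xp_x,\qquad q_x=\frac1N\sum_{k=0}^{N-1}w_{x+k},\qquad \sigma=\frac1N\sum_{k=0}^{N-1}z^{2k},\qquad \epsilon=\frac{3M}N .
$$

Note that $|q_x|_1\le M$. By (9), $|\tau(z^tfq_x)|$ and $|\tau(z^tf\tilde q_x)|$ are at most $|f|_\infty$, a fact we use without further mention. Since $(P_n)_{ij}=0$ for $|n|<|i-j|$, we have

$$
\tau(z^{-n}w_iw_j)=0\quad\text{if }2i<n<2j, \tag{11}
$$

$$
\tau(z^nw_i\tilde w_j)=0\quad\text{if $n$ lies strictly between $0$ and }2(j-i). \tag{12}
$$

**Lemma 6.** *For all Laurent polynomials $f,g$ and all $t\in\mathbb Z$,*

$$
|\tau(fg)|\le2|f|_2|g|_2+|\tau(\sigma fg)|, \tag{13}
$$

$$
|f|_\infty\le2M\max_{0\le k<N}\|f[t+k]\|_\infty+|\sigma f|_\infty . \tag{14}
$$

*Proof.* By (10), $\tau(fg)-\tau(z^{2k}fg)=f[0]^Tg[0]-f[k]^Tg[k]$. Averaging over $k$ gives (13). For (14) we may take $t=0$. We have

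$$
f-z^{2k}f=(f+\tilde f)-z^k(z^kf+z^{-k}\tilde f)=\sum_yf[0]_y\,p_y-z^k\sum_yf[k]_y\,p_y .
$$

Apply (9) and average over $k$. ∎

**Lemma 7.** *There is $x_N>5N$ such that, for $x\ge x_N-5N$ and $0\le j\le4N$, each of the following quantities is at most $\epsilon$:*

$$
|\sigma p_x|_\infty,\qquad |q_{x+j}-q_x|_\infty,\qquad |p_x-z^{-x}q_x-z^x\tilde q_x|_\infty,\qquad |\tau(q_x\tilde q_x)-1| .
$$

*Proof.* Write $\equiv$ when the difference tends to zero in $|\cdot|_1$ as $x\to\infty$, the other indices being fixed. Since $|p_x|_1\le M$, $b_x\to0$ and $c_x\to1$, we have $\lambda p_x\equiv p_{x+1}+p_{x-1}$. Equivalently, $w_{x+1}-w_x\equiv z^2(w_x-w_{x-1})$. By induction,

$$
(z^k+z^{-k})p_x\equiv p_{x+k}+p_{x-k},\qquad w_{x+j+k}-w_{x+k}\equiv z^{2k}(w_{x+j}-w_x).
$$

Consequently, with sums over $0\le k<N$,

$$
z^{1-N}\sigma p_x\equiv\frac1N\sum_kp_{x+N-1-2k},\qquad q_{x+j}-q_x\equiv\sigma(w_{x+j}-w_x),
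$$

$$
z^{-x}q_x+z^x\tilde q_x-p_x\equiv\frac1N\sum_kp_{x+2k}.
$$

By (9), the upper limits of the first three quantities are at most $M/N$, $2M/N$ and $M/N$. Finally, $\tau(w_i\tilde w_j)$ is symmetric in $i,j$ and equals $2$ for $i=j$ and $c_i\cdots c_{j-1}$ for $i<j$. Hence $\tau(q_x\tilde q_x)\to1+1/N$. ∎

For a finite interval $\mathcal I$ of integers, let $\Delta_r(\mathcal I)=\max_{x,x'\in\mathcal I}|q_x-q_{x'}|_r$. The following estimate is the central step of the proof. The essential point is the square on its right-hand side.

**Lemma 8.** *There is an absolute constant $C_0$ such that, for every finite interval $\mathcal I\subset[x_N,\infty)$,*

$$
\Delta_\infty(\mathcal I)\le16M\,\Delta_2(\mathcal I)^2+C_0M\epsilon .
$$

*Proof.* Write $\mathcal I=[l,r]$, $\mathcal I^*=[l-4N,r+4N]$, $\Delta=\Delta_2(\mathcal I)$ and $x_0=\lfloor(l+r)/2\rfloor$. The constants in $O(\cdot)$ are absolute. By the triangle inequality, it suffices to prove $|f|_\infty\le8M\Delta^2+O(M\epsilon)$ for $f=q_{x'}-q_x$ in the two cases

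$$
\text{(L)}\quad l\le x\le x'\le x_0,\qquad\qquad \text{(R)}\quad x_0\le x\le x'\le r .
$$

By Lemma 7, $|\sigma f|_\infty\le2\epsilon$. So, by (14), it is enough to prove

$$
\|f[-s]\|_\infty\le4\Delta^2+O(\epsilon) \tag{15}
$$

for $x-N<s\le x$ in case (L), and for $x'+N\le s<x'+2N$ in case (R).

We first record a replacement rule. For $y,y'\in\mathcal I^*$ and every $n$,

$$
|\tau(z^nf(q_y-q_{y'}))|,\quad |\tau(z^nf(\tilde q_y-\tilde q_{y'}))|\ \le\ 2\Delta^2+O(\epsilon). \tag{16}
$$

For $y,y'\in\mathcal I$ this follows from (13). By Lemma 7, moving an index from $\mathcal I^*$ to the nearest point of $\mathcal I$ costs $O(\epsilon)$.

The polynomial $f$ is a combination of the $w_i$ with $x\le i<x'+N$, and $w_i[-s]=P_{i-s}e_i$ is supported between $s$ and $2i-s$. We have $2x'-x\le r$ in case (L) and $2x-x'\ge l-1$ in case (R). Therefore $f[-s]_y\ne0$ implies

$$
y\in\mathcal I^*,\qquad |y-s|<2(x'-x+2N),\qquad y\ge s\ \text{in case (L)},\qquad y\le s\ \text{in case (R)}. \tag{17}
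$$

For such $y$, Lemma 7 gives

$$
f[-s]_y=\tau(z^{-s-y}fq_y)+\tau(z^{y-s}f\tilde q_y)+O(\epsilon).
$$

We show that each of the two terms is at most $2\Delta^2+O(\epsilon)$ in modulus.

*First term.* Let $y'=\lfloor(s+y)/2\rfloor\in\mathcal I^*$, and replace $q_y$ by $q_{y'}$ using (16). Let $i\le j$ be the numbers $x,y'$ in increasing order. By Lemma 7 and (11),

$$
\tau(z^{-s-y}q_xq_{y'})=\tau(z^{-s-y}q_{i-N}\,q_{j+1})+O(\epsilon)=O(\epsilon).
$$

The same holds with $x'$ in place of $x$.

*Second term, $y\ne s$.* Replace $\tilde q_y$ by $\tilde q_{y'}$, where $y'=r+4N$ in case (L) and $y'=l-4N$ in case (R). Let $w_i$ occur in $f$ and $\tilde w_j$ in $\tilde q_{y'}$. Then $j-i$ has the sign of $y-s$, and $|j-i|\ge x'-x+2N$. By (17) and (12), $\tau(z^{y-s}f\tilde q_{y'})=0$.

*Second term, $y=s$.* Replace $\tilde q_y$ by $(\tilde q_x+\tilde q_{x'})/2$. Since $\tau(q_x\tilde q_{x'})=\tau(q_{x'}\tilde q_x)$, the result is

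$$
\tfrac12\big(\tau(q_{x'}\tilde q_{x'})-\tau(q_x\tilde q_x)\big)=O(\epsilon).
$$

This proves (15). ∎

Next we show that a slowly moving sequence which satisfies such an estimate, and is bounded in $L^1$, is almost constant. The idea of accumulating $L^1$ mass over separated scales comes from the lower bounds of Olevskii and Bochkarev for Lebesgue functions; see [4, 12].

**Lemma 9.** *Given $M,\Gamma\ge1$ and $h_0>0$, there is $\delta>0$ with the following property. Let $\Psi_x$, for $x$ in a finite interval $\mathcal I$, be functions on a countable set with nonnegative weights. Let $\|\cdot\|_\infty$ be the supremum over the whole set. Assume that $\int|\Psi_x|\le M$, that $\|\Psi_{x+1}-\Psi_x\|_\infty\le\delta$, and that on every subinterval*

$$
\max_{x,x'}\|\Psi_x-\Psi_{x'}\|_\infty\le\Gamma\max_{x,x'}\int|\Psi_x-\Psi_{x'}|^2+\delta .
$$

*Then $\|\Psi_x-\Psi_{x'}\|_\infty<h_0$ for all $x,x'\in\mathcal I$.*

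*Proof.* Call the left-hand side the diameter of the subinterval, and set $\vartheta=1/(64M\Gamma)$. We claim that, if $\delta\le\vartheta h/4$, every subinterval of diameter at least $h$ contains a subinterval of diameter at least $\vartheta h/4$ on which

$$
\int_{\vartheta h/2<|\Psi_y|\le2h/\vartheta}|\Psi_y|\ \ge\ \frac1{64\Gamma}\qquad\text{for all }y. \tag{18}
$$

Shrink the interval until its diameter lies in $[h,2h]$. It then contains $x,x'$ with $\int|\Psi_x-\Psi_{x'}|^2\ge h/(2\Gamma)$. Let $\Phi=\max(|\Psi_x|,|\Psi_{x'}|)$, so that $\int\Phi\le2M$ and $|\Psi_x-\Psi_{x'}|\le2\min(h,\Phi)$.

Each of the sets $\{\Phi\le\vartheta h\}$ and $\{\Phi>h/\vartheta\}$ contributes at most $8M\vartheta h=h/(8\Gamma)$ to $\int|\Psi_x-\Psi_{x'}|^2$. On the remaining set the integrand is at most $4h\Phi$, so the integral of $\Phi$ over that set is at least $1/(16\Gamma)$. Hence one of the two functions, say $\Psi_x$, satisfies

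$$
\int_{\vartheta h<|\Psi_x|\le h/\vartheta}|\Psi_x|\ge\frac1{32\Gamma}.
$$

So (18) holds whenever $\|\Psi_y-\Psi_x\|_\infty\le\vartheta h/2$. Some index of the interval gives a function at distance at least $h/2$ from $\Psi_x$. Move from $x$ towards it, and stop when the distance first reaches $\vartheta h/4$. The indices visited form the required subinterval.

If $\mathcal I$ had diameter at least $h_0$, we could apply the claim successively with $h=(\vartheta^2/4)^jh_0$ for $0\le j\le64M\Gamma$, provided $\delta$ is small enough. The ranges of values in (18) are pairwise disjoint. On the last subinterval we would get $\int|\Psi_y|>M$, a contradiction. ∎

**Lemma 10.** *The limits $\omega[t]_y=\lim_{x\to\infty}(P_{x+t})_{xy}$ exist for $t\in\mathbb Z$ and $y\ge1$. They vanish for $t<-y$, and*

$$
\sum_y|\omega[t]_y|\le M,\qquad \sum_t|\omega[t]_y|\le M,\qquad A\,\omega[t]=\omega[t+1]+\omega[t-1].
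$$

*Moreover, there is $S=\sum S_nz^n\in\mathcal W$ such that*

$$
\omega[t]^T\omega[s]=\delta_{ts}+S_{t+s}, \tag{19}
$$

$$
\sup_{n\ge1}\big|(P_n-T_n)_{xy}-S_{n-x-y}\big|\to0\qquad\text{as }\min(x,y)\to\infty. \tag{20}
$$

*Proof.* For any Laurent polynomial $f$ we have $f[t]=P_nf[t+n]-f[t+2n]$. Hence

$$
\|f[t]\|_2^2\le2M^2\|f[t+n]\|_2^2+2\|f[t+2n]\|_2^2 .
$$

Averaging over $1\le n\le T/2$ gives

$$
|f|_2^2\le5M^2\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\|f[t]\|_2^2 .
$$

Given a finite interval $\mathcal I\subset[x_N,\infty)$, set $\Psi_x(t,y)=q_x[t]_y$. Give the point $(t,y)$ weight $1/T$ if $1\le t\le T$, and weight $0$ otherwise. For large $T$ we have $|q_x-q_{x'}|_2^2\le6M^2\int|\Psi_x-\Psi_{x'}|^2$ for all $x,x'\in\mathcal I$. By Lemmas 7 and 8, the hypotheses of Lemma 9 hold with $\Gamma=96M^3$ and $\delta=O(M\epsilon)$. Therefore

$$
h_N:=\sup_{x,x'\ge x_N}|q_x-q_{x'}|_\infty\to0\qquad(N\to\infty).
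$$

Put $q^{(N)}=q_{x_N}$ and $\epsilon_N=\epsilon+2h_N$. A mean of $NN'$ consecutive terms $w_i$ is an average of means of length $N$, and also of means of length $N'$. Taking these terms far enough out gives $|q^{(N)}-q^{(N')}|_\infty\le h_N+h_{N'}$.

So $q^{(N)}[t]$ converges in $\ell^\infty$, uniformly in $t$, to a vector $\omega[t]$ with $\|\omega[t]\|_1\le M$. The recurrence in $t$ passes to the limit. So does the vanishing for $y<-t$, which holds for $w_i[t]$ as soon as $i\ge-t$. By Lemma 7,

$$
|p_x-z^{-x}q^{(N)}-z^x\tilde q^{(N)}|_\infty\le\epsilon_N\qquad(x\ge x_N). \tag{21}
$$

It follows that $(P_{x+t})_{xy}-\omega[t]_y-\omega[-2x-t]_y\to0$ as $x\to\infty$. The last term is eventually zero, which gives the stated limit. In particular $\omega[t]_y=\lim_n(P_n)_{n-t,y}$, and Fatou's lemma gives $\sum_t|\omega[t]_y|\le M$.

By (9), $\tau(z^nq^{(N)}q^{(N)})$ converges, uniformly in $n$, to a number $S_n$. Also

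$$
|\tau(z^nq^{(N)}\tilde q^{(N)})-\delta_{n0}|\le\epsilon_N\qquad\text{for all }n .
$$

For $n=0$ this is part of Lemma 7. For $n>0$, replace $\tilde q^{(N)}$ by $\tilde q_y$ with $y$ large and use (12). The expression is even in $n$.

Now (10) gives (19), and (19) with $s=0$ gives $\sum|S_n|\le M^2+1$. Finally, apply (21) to both $p_x$ and $p_y$ in $(P_n)_{xy}=\tau(z^np_xp_y)$. As $\min(x,y)\to\infty$ we obtain, uniformly in $n$,

$$
(P_n)_{xy}=\delta_{n,x-y}+\delta_{n,y-x}+S_{n-x-y}+S_{-n-x-y}+o(1).
$$

For $n\ge1$ this is (20), since $S_j\to0$ as $j\to-\infty$. ∎

The results of this section and the previous one combine into the main theorem.

**Theorem 3.** *For $A\in\mathcal J$ the following conditions are equivalent.*

1. *$A$ is admissible, that is, the series $P_A(a)$ converges in the infinity norm for every $a\in\mathcal W_S$.*
2. *$L_A$ has the form (1), with $v\in\mathcal W_S$ without zeros on $\mathbb T$, and (2) holds.*
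3. *$A\sim\Sigma\oplus B$, where $B$ is a Chebyshev matrix and $\Sigma$ is empty, $[2]$, $[-2]$ or $\operatorname{diag}(2,-2)$.*

*If they hold, let $\phi=(-z)^{k_+}z^{k_-}v_+/\tilde v_+=\sum\phi_jz^j$, and let $H_n$ be the Hankel matrix $(\phi_{n+2-x-y})_{x,y\ge1}$. Then*

$$
\sup_{n\ge1}\big|(P_n-T_n-H_n)_{xy}\big|\to0\qquad\text{as }\min(x,y)\to\infty .
$$

*Proof.* Theorem 2 gives $2\Rightarrow3\Rightarrow1$. Assume condition 1 and set $F_y=\sum_t\omega[t]_yz^t$. By Lemma 10, $\|F_y\|_W\le M$ and $AF=\lambda F$, so $F_y=p_yF_1$. Also $D=zF_1\in\mathcal W_+$. Equation (19) reads

$$
\sum_y\omega[s]_yF_y=z^s+z^{-s}S\qquad(s\in\mathbb Z). \tag{22}
$$

*Zeros of $D$ on $\mathbb T$.* If $F_1(z_0)=0$ with $z_0\in\mathbb T$, then (22) gives $z_0^{2s}=-S(z_0)$ for all $s$. Hence

$$
z_0=\pm1\quad\text{and}\quad S(z_0)=-1. \tag{23}
$$

In particular $D\not\equiv0$.

*Zeros of $D$ in the open disk.* For $x\ge2$ let $D_x(\zeta)=\sum_{k\ge0}(P_{x-1+k})_{x1}\zeta^k$. By Lemma 10, $D_x\to D$ locally uniformly in $|\zeta|<1$. Moreover $D_x(0)=c_1\cdots c_{x-1}\ne0$.

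Fix $r<1$ and let $0<|\zeta|\le r$. The vector $u=e_1+\sum_{n\ge1}\zeta^nP_ne_1\in\ell^1$ satisfies

$$
((\zeta+\zeta^{-1})I-A)u=(\zeta^{-1}-\zeta)e_1,\qquad u_x=\zeta^{x-1}D_x(\zeta).
$$

If $u_x=0$, then $(u_y)_{y>x}$ is nonzero by irreducibility, and it is an eigenvector of a trailing submatrix of $A$ with eigenvalue $\zeta+\zeta^{-1}$. These submatrices tend to $A_0$ in norm, while $\zeta+\zeta^{-1}$ stays away from $[-2,2]$. So for large $x$ the function $D_x$ has no zeros in $|\zeta|\le r$. By Hurwitz's theorem, $D$ has no zeros in the open disk.

*Form of $D$.* The left-hand side of (22), multiplied by $\tilde F_1$, is symmetric. This gives $z^{2s}(\tilde F_1-\tilde SF_1)=F_1-S\tilde F_1$ for all $s$. Therefore $F_1=S\tilde F_1$ and $S\tilde S=1$.

Factor $S=z^jg_1\tilde g_2$ as in Section 2. In the identity $F_1/g_1=z^j\tilde g_2\tilde F_1$, the exponents of $z$ are bounded below on the left and bounded above on the right. So $D$ is $g_1$ times a polynomial. By the two previous steps,

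$$
D=(1-z)^{k_+}(1+z)^{k_-}g,\qquad z^2S=D/\tilde D=(-z)^{k_+}z^{k_-}g/\tilde g ,
$$

with $g$ invertible in $\mathcal W_+$. Thus $S(\pm1)=(-1)^{k_\pm}$, and by (23) each $k_\pm$ is zero or odd. Set

$$
v=\tfrac12g\tilde g,\qquad \psi=\tfrac12F_1\tilde F_1=(2-\lambda)^{k_+}(2+\lambda)^{k_-}v .
$$

*The functional $L_A$.* Consider the vector $u=e_1-\frac12\sum_s\omega[s]_1\,\omega[s]\in\ell^1$. Its components are

$$
u_y=L_A(p_y)-\int_{\mathbb T}p_y\psi\,dm. \tag{24}
$$

By (22), $\sum_yu_yF_y=F_1-\frac12(F_1+S\tilde F_1)=0$. So $\sum_yu_yp_y\psi=0$, with convergence in $\mathcal W_S$. Applying $a\mapsto P_A(a)e_1$ gives $P_A(\psi)u=0$. Since $P_A(v)$ is invertible,

$$
(2I-A)^{k_+}(2I+A)^{k_-}u=0 .
$$

The derivative of $z^n+z^{-n}$ with respect to $\lambda$ has modulus $n^2$ at $\lambda=\pm2$. Admissibility therefore excludes Jordan chains of length two in $\ell^1$ at these points. Hence $u_y=\rho_+p_y(2)+\rho_-p_y(-2)$ for some constants $\rho_\pm$, with $\rho_\pm=0$ if $k_\pm=0$. The $p_y$ span the polynomials, so (24) gives (1) and (2).

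The data in (1) are unique, because a complex measure with compact support in $\mathbb R$ is determined by its moments. Hence $z^2S=\phi$, and the last claim is (20). ∎

**Corollary 1.** *A real matrix $A\in\mathcal J$ is admissible if and only if all the pivots (4) are positive and satisfy (3) with $\kappa_\pm\in\{\dots,-6,-4,-2,0,1,3,5,\dots\}$.*

*Proof.* After a diagonal similarity with entries $\pm1$, we may assume $c_n>0$. Then $L_A$ is integration against the spectral measure of $A$, which is positive and has infinite support. This support lies in $[-2,2]$ exactly when all the pivots are positive. Now apply Theorem 3 and Lemma 3. ∎

## 5 Special cases

### 5.1 Corrections with finite support

When the correction has finite support, the Toeplitz-plus-Hankel structure is exact outside finitely many rows and columns, whether or not $A$ is admissible.

**Proposition 1.** *Let $A\in\mathcal J$ satisfy $c_i=1$ for $i\ge l$ and $b_i=0$ for $i>l$. Define the polynomial $u(z)=z^l(p_{l+1}-zp_l)$, and let $\sum\phi_jz^j$ be the Laurent expansion of $\phi=-z^2\tilde u/u$ at the origin. Then*

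$$
(P_n)_{xy}=(T_n)_{xy}+\phi_{n+2-x-y}\qquad(n\ge1,\ x,y\ge l).
$$

*Moreover, $A$ is admissible if and only if $D=(1-z^2)/u$ has no poles in $|z|\le1$.*

*Proof.* We have $u(0)\ne0$. For $y\ge l$ the recurrence gives $u=z^y(p_{y+1}-zp_y)$, and hence $(z^{-1}-z)p_y=z^{-y}u-z^y\tilde u$. For small $z\ne0$ and $y\ge l$, substitution shows that the $(x,y)$ entry of $(\lambda I-A)^{-1}$ is $p_{\min(x,y)}z^{\max(x,y)}/u$. Since $I+\sum_{n\ge1}P_nz^n=(z^{-1}-z)(\lambda I-A)^{-1}$, we get

$$
\delta_{xy}+\sum_{n\ge1}(P_n)_{xy}z^n=z^{y-1}p_xD\qquad(x\le y,\ y\ge l). \tag{25}
$$

For $x\ge l$ the right-hand side equals $z^{y-x}+z^{x+y-2}\phi$. This proves the first claim.

If $A$ is admissible, then (25) with $x=1$ and Lemma 10 show that $D$ has summable Taylor coefficients, so it has no poles in $|z|\le1$. Conversely, if $D$ has no such poles, then $p_xD$ and $\phi$ have summable coefficients. So the columns $P_ne_y$ with $y\ge l$ are uniformly bounded in $\ell^1$. The finitely many other columns are bounded by means of $c_{y-1}P_ne_{y-1}=(A-b_yI)P_ne_y-c_yP_ne_{y+1}$. ∎

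For $A_\alpha$ we have $l=1$, $u=1-\alpha z$ and

$$
\phi=\alpha z+(\alpha^2-1)\sum_{j\ge2}\alpha^{j-2}z^j .
$$

This recovers the basis found in [3]. It also shows that *$A_\alpha$ is admissible if and only if $|\alpha|<1$ or $\alpha=\pm1$.*

The range $|\alpha|\le1$ stated in [3, Theorem 3] must therefore exclude the nonreal points of $\mathbb T$. The estimate given there identifies $|\alpha^2-1|$ with $\big||\alpha|^2-1\big|$, which is valid only for real $\alpha$. For instance, if $\alpha^2=-1$, then $\|H_n\|_\infty=2n-1$.

### 5.2 Corrections with infinite support

By Theorem 1 and Corollary 1, every summable sequence $\gamma_n\in(-1,1)$ gives an admissible matrix, however slowly its tails decay.

The parity condition is visible in the ultraspherical matrices

$$
b_n=0,\qquad c_n^2=1-\frac{\beta(\beta-1)}{(n+\beta-1)(n+\beta)},\qquad c_n>0,\quad\beta>0 .
$$

Induction in (4) gives $d_n^\pm=1+\beta/(n+\beta-1)$. So $\|A\|_2\le2$ and $\|P_n\|_2\le2$ for every $\beta>0$. By Corollary 1, the norms $\|P_n\|_\infty$ are bounded exactly when $\beta$ is an odd integer. For $\beta=3,5,\dots$ the matrix is admissible although $\sum n|c_n-1|=\infty$.

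## 6 Representing QT matrices

Consider the Banach algebra $\mathcal Q=\{T(a)+K:\ a\in\mathcal W_S,\ K\in\mathcal K\}$. The arithmetic proposed in [3] replaces the Toeplitz part, used in the toolbox [10], by an element of an algebra with the same symbol. Every admissible $A$ provides such a representation, since

$$
(P_A(a)+K)(P_A(a')+K')=P_A(aa')+P_A(a)K'+K\,(P_A(a')+K').
$$

As in [3], the correction of the product has rank at most $\operatorname{rank}K+\operatorname{rank}K'$. Theorem 3 lists all the closed algebras of this kind that have a generator in $\mathcal J$.

**Corollary 2.** *Let $A\in\mathcal J$. There is a closed subalgebra $\mathcal P$ of $\mathcal Q$ containing $I$ and $A$, with $\mathcal Q=\mathcal P\oplus\mathcal K$, if and only if $A$ satisfies the conditions of Theorem 3. In this case $\mathcal P=\mathcal P_A$.*

*Proof.* If $A$ is admissible, $\mathcal P_A$ has these properties by Lemma 1. Conversely, given $\mathcal P$, the symbol map $\mathcal P\to\mathcal W_S$ is a continuous bijection, so its inverse is bounded. This inverse maps $z^n+z^{-n}$ to $P_n$. Hence $A$ is admissible, and the inverse coincides with $P_A$. ∎

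## 7 Conclusions

The one-parameter family of [3] has been extended to a complete description of the matrices in $\mathcal J$ for which the series $P_A(a)$ converges in the infinity norm for every symmetric Wiener symbol. Up to similarity in $\mathcal B$ and to the eigenvalues $\pm2$, the generators are the four Chebyshev matrices. The basis $P_n$ is then asymptotically Toeplitz-plus-Hankel, and for real matrices the criterion involves only the pivots of $2I\mp A$. Generators with wider bands and smaller classes of symbols, such as the analytic ones considered in [3], have not been treated. Whether some of the new generators give smaller corrections in practice remains to be tested numerically.
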